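\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hu}{\hat{u}}
\newcommand{\bu}{\bar{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mirror methods for relatively Lipschitz variational inequalities:\\ weaker monotone-like conditions and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mirror methods for relatively Lipschitz variational inequalities are known to converge linearly when the operator is relatively restricted monotone and the modulus is given to the method. We show that relative Lipschitzness implies a four-point inequality, and use it to relax both requirements. For an arbitrary convex mirror function, mirror extragradient and mirror extrapolation methods converge linearly, without knowing the modulus, under a relative weak Minty condition that allows the Minty inequality to fail. The same analysis removes the condition number of the mirror function from the sublinear theory and extends that theory to the largest possible parameter range. This answers two questions of Zhang and Dai. For Lipschitz and restricted monotone operators whose modulus does not exceed the Lipschitz constant, we also determine the exact minimax error after any given number of operator evaluations, over all randomized methods. It is attained by mirror extrapolation with variable steps.
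\end{abstract}

\section{Introduction}

Variational inequalities (VIs) give a common language for constrained minimization, saddle-point problems and equilibria. Many first-order solvers descend from the extragradient (EG) method of Korpelevich \cite{Kor} or from its single-call relative due to Popov \cite{Pop}. Non-Euclidean versions include mirror prox \cite{Nem}, dual extrapolation \cite{Nes} and operator extrapolation \cite{KLL}. Zhang and Dai \cite{ZD} collected these schemes in two frameworks, the mirror EG method and the mirror extrapolation (EP) method, both built on a convex function $\omega$ and its Bregman distance $D$.

Their continuity assumption is relative Lipschitzness with a constant $\lambda$, a notion of Cohen, Sidford and Tian \cite{CST}. Suppose also that $\ip{F(u)}{u-\hu}\ge 2\mu D(\hu,u)$ for a solution $\hu$, and put $\kappa=\mu/\lambda$. Theorem 4 of \cite{ZD} states that, after $N$ evaluations of the operator $F$, the mirror EP method satisfies
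\begin{equation}\label{old}
D(\hu,u_N)\le \Big(2+\frac1\kappa\Big)q_0^N D(\hu,u_0),\qquad q_0:=\sqrt{1+\kappa^2}-\kappa .
\end{equation}
This sharpens the factor $1/(1+\kappa)$ of \cite{KLL}. The step sizes depend on $\mu$, and so do the linearly convergent Bregman schemes of \cite{CST,JM,VB}. In a Euclidean space one avoids this dependence by using the triangle inequality to compare the distances from successive iterates to $\hu$. Bregman distances have no triangle inequality, and linear convergence of the mirror EG method was left open in \cite{ZD}.

Another line of work replaces monotonicity by the weak Minty (weak MVI) condition
\begin{equation}\label{wmvi}
\ip{F(u)}{u-\hu}\ge-\frac{\rho}{2}\|F(u)\|_*^2
\end{equation}
of \cite{DDJ}. For $L$-Lipschitz operators in a Euclidean space, the admissible range has grown from $\rho L<1/4$ \cite{DDJ} to $\rho L<1$ \cite{PLP,Bohm} and then to $\rho L<2$ \cite{AKW,PMC}. The Bregman results that we know of \cite{ZD,AYJ} need $\omega$ to be both smooth and strongly convex. If $\omega$ is scaled to be $1$-smooth and is $\mu_0$-strongly convex, Theorem 2 of \cite{ZD} gives, for the mirror EG method,
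\begin{equation}\label{old2}
\sum_{k\ge0}\|F(\bu_k)\|_*^2\le\frac{16\lambda^2}{\mu_0-4\rho\lambda}D(\hu,u_0)\qquad\text{when }\rho\lambda<\frac{\mu_0}{4}.
\end{equation}
This range shrinks to nothing as $\omega$ becomes ill-conditioned. Whether the mirror EP method has a similar guarantee is the second question left open in \cite{ZD}.

It is therefore natural to ask which hypotheses behind \eqref{old} and \eqref{old2} are needed, and how much faster any method can be. We introduce a condition with two parameters $(\rho,\mu)$ that contains both monotone-like assumptions, and prove the following.
\begin{itemize}
\item For every convex $\omega$ and all $\rho\lambda<1$, an explicit mirror EG method converges at the rate $O(1/k)$ if $\mu=0$, and linearly if $\mu>0$. Its steps do not depend on $\mu$ (Theorem \ref{thEG}). A trapezoidal first step extends the range to $\rho\lambda<2$, which cannot be enlarged. In the setting of \eqref{old2}, the cost of that step is logarithmic in $1/\mu_0$.
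\item The mirror EG method of \cite{ZD} converges linearly (Proposition \ref{prEG}), and the mirror EP method converges under the new condition, again linearly and without knowing $\mu$ when $\mu>0$ (Theorem \ref{thEP}). This answers both questions.
\item For Lipschitz operators and $\kappa\le1$, we find the exact minimax error $V_N(\kappa)$ after $N$ evaluations (Theorems \ref{thOpt} and \ref{thLow}). It satisfies
\begin{equation}\label{qdef}
q^N\le V_N(\kappa)\le q^{N-1},\qquad q:=\Big(\sqrt{1+\kappa^2/4}-\kappa/2\Big)^2<q_0 .
\end{equation}
\end{itemize}
Exact results of the last kind are known for smooth strongly convex minimization \cite{DT} and for fixed-point problems \cite{PR}. Lower bounds with explicit leading constants for unconstrained strongly monotone VIs appear in \cite{SA}. We know of no earlier exact result for the class considered here.

Section 2 fixes notation. Section 3 states the problem and the assumptions. Section 4 proves the four-point inequality and describes the methods. Section 5 contains the convergence theorems and the lower bound, and Section 6 lists what remains open. Three auxiliary proofs are in the Appendix.

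\section{Preliminaries}

\subsection{Notation}
We work in $\RR^d$ with a norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. The normal cone of a closed convex set $C$ at $v\in C$ is $\cN_C(v)=\{n:\ip{n}{z-v}\le0\ \forall z\in C\}$. Throughout, $\omega:\RR^d\to\RR\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with conjugate $\omega^*$. We denote by $\mu_0\ge0$ a modulus of strong convexity of $\omega$; the value $\mu_0=0$ is allowed. We call $\omega$ \emph{$L_0$-smooth} if it has an $L_0$-Lipschitz gradient on $\RR^d$. Smoothness is assumed only where stated.

\subsection{Bregman distance tools}
\begin{definition}
A \emph{marked point} is a point $u$ together with a subgradient $u^*\in\partial\omega(u)$. For a marked point $u$ and $z\in\dom\omega$, we write
$$D(z,u):=\omega(z)-\omega(u)-\ip{u^*}{z-u}.$$
For a closed convex set $C\subset\dom\omega$, we let $\Pi_C(\zeta)$ be the set of marked points $v\in C$ with $\zeta-v^*\in\cN_C(v)$.
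\end{definition}
This form of the mirror step follows \cite{JKM,ZD}. We have $D(z,u)\ge\frac{\mu_0}{2}\|z-u\|^2$, and we use two standard facts.

\begin{lemma}
For marked points $u,v$ and $x,z\in\dom\omega$,
\begin{equation}\label{id}
\ip{u^*-v^*}{z-x}=D(x,u)+D(z,v)-D(z,u)-D(x,v).
\end{equation}
If $v\in\Pi_C(u^*-\xi)$, then
\begin{equation}\label{step}
\ip{\xi}{v-x}\le D(x,u)-D(x,v)-D(v,u),\qquad\forall x\in C.
\end{equation}
\end{lemma}
Identity \eqref{id} is checked by expanding the right-hand side. For \eqref{step}, note that $\ip{\xi}{v-x}\le\ip{u^*-v^*}{v-x}$ and apply \eqref{id} with $z=v$.

\section{The problem formulation and assumptions}

\subsection{The problem formulation}
Let $\cU\subset\cX\subset\dom\omega$ be nonempty closed convex sets such that $\omega$ is subdifferentiable on the relative interior of $\cX$, and let $F:\cX\to\RR^d$. We seek $u\in\cU$ with
\begin{equation}\label{VI}
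0\in F(u)+\cN_\cU(u).
\end{equation}
The setting of \cite{ZD} is $\cX=\cU$. The constrained weak Minty literature takes $\cX=\RR^d$. As usual, we assume that the mirror steps of the methods exist.

\subsection{Assumptions}
The first assumption is that of \cite{CST}, in the nondifferentiable form of \cite{ZD}.
\begin{assumption}\label{A1}
There is $\lambda>0$ such that, for all marked points $u,v\in\cX$ and all $z\in\cX$,
\begin{equation}\label{lip}
\ip{F(v)-F(u)}{v-z}\le\lambda\big(D(v,u)+D(z,v)\big).
\end{equation}
\end{assumption}

Condition \eqref{wmvi} involves a norm that may be unrelated to $\omega$. We measure the violation of the Minty inequality by $\omega$ itself. For a marked point $u\in\cX$ and $w\in\RR^d$, let
$$E_t(u,w):=\sup_{z\in\cX}\Big\{\ip{w}{z-u}-\frac1tD(z,u)\Big\}\quad(t>0),\qquad E_0(u,w):=0 .$$
This quantity is nonnegative and nondecreasing in $t$. It equals $\frac t2\|w\|_2^2$ if $\omega=\frac12\|\cdot\|_2^2$ and $\cX=\RR^d$.

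\begin{assumption}[Relative weak Minty condition]\label{A2}
There are $\hu\in\cU$ and $\rho,\mu\ge0$ such that, for all marked points $u\in\cU$ and all $w\in F(u)+\cN_\cU(u)$,
\begin{equation}\label{minty}
\ip{w}{u-\hu}\ge2\mu D(\hu,u)-E_\rho(u,w).
\end{equation}
\end{assumption}
Since $\ip{n}{u-\hu}\ge0$ for $n\in\cN_\cU(u)$, the case $\rho=0$ is the relatively restricted monotonicity of \cite{ZD}. In the Euclidean case, \eqref{minty} is semimonotonicity at $\hu$ in the sense of \cite{EPLP}. The next lemma, proved in the Appendix, relates \eqref{minty} to \eqref{wmvi}.

\begin{lemma}\label{lemE}
If $\cX=\RR^d$ and $\omega$ is $L_0$-smooth, then
$$E_r(u,w)\ge E_t(u,w)+\frac{r-t}{2L_0}\|w\|_*^2,\qquad 0\le t\le r.$$
\end{lemma}
Taking $t=0$, we see that \eqref{wmvi} on $\cU=\RR^d$ implies Assumption \ref{A2} with parameters $(L_0\rho,0)$. So our assumptions contain those of both \eqref{old} and \eqref{old2}.

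The inclusion is strict. On $\RR^2\times\RR$ take $\omega(x,y)=\frac12\|x\|_2^2+\frac14y^4$ and $F(x,y)=(Qx,y^3)$, where $Q$ is a rotation whose angle has cosine $-\frac14$. Assumption \ref{A1} holds with $\lambda=1$, by Young's inequality in $x$ and by \eqref{id} in $y$. Moreover,
$$\ip{F(u)}{u}+E_{3/4}(u,F(u))\ge\tfrac18\|x\|_2^2+y^4\ge\tfrac14D(0,u),$$
so Assumption \ref{A2} holds with $(\rho,\mu)=(\frac34,\frac18)$. Here the Minty inequality fails, $F$ is not Lipschitz, and $\omega$ is neither smooth nor strongly convex.

\section{Algorithmic frameworks}

\subsection{A four-point inequality}
Inequality \eqref{lip} tests $F(v)-F(u)$ only against segments that end at $v$. The next lemma shows that any segment may be used. For a marked point $u\in\cX$, put
$$T(u):=\lambda u^*-F(u).$$

\begin{lemma}\label{lem4}
Under Assumption \ref{A1}, for all marked points $u,v\in\cX$, all $x,z\in\cX$ and all $\theta\in(0,1)$,
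\begin{equation}\label{four}
\ip{T(u)-T(v)}{z-x}\le\frac{\lambda}{1-\theta}D(x,u)+\frac\lambda\theta D(z,v).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\theta x+(1-\theta)z$, and suppose first that $m$ can be marked. By \eqref{id},
$$D(m,u)+D(x,m)=D(x,u)-\ip{m^*-u^*}{x-m}.$$
Hence \eqref{lip}, applied to the triples $(u,m,x)$ and $(v,m,z)$, reads
$$\ip{T(m)-T(u)}{x-m}\le\lambda D(x,u),\qquad \ip{T(m)-T(v)}{z-m}\le\lambda D(z,v).$$
We have $x-m=-(1-\theta)(z-x)$ and $z-m=\theta(z-x)$. Divide the first inequality by $1-\theta$ and the second by $\theta$, and add. The term $T(m)$ cancels and we obtain \eqref{four}.

In general, pick $c$ in the relative interior of $\cX$ and replace $x$ by $x_\epsilon=(1-\epsilon)x+\epsilon c$. Then $m$ lies in the relative interior and can be marked. Use $D(x_\epsilon,u)\le(1-\epsilon)D(x,u)+\epsilon D(c,u)$ and let $\epsilon\to0$.
\end{proof}

We will use the free point $z$ twice. Optimizing over $z$ produces a term $E_r$ that pays for the failure of the Minty inequality. Choosing $z=\hu$ replaces the missing triangle inequality.

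\subsection{The proposed methods}
Both methods start from a marked point $u_0\in\cX$. Fix $\tau\in\{1,2\}$ and $s,\eta>0$, and put $\alpha=1/(\lambda+s)$. Our mirror EG method is
\begin{equation}\label{EG}
\left\{\begin{array}{l}
\bu_k\in\Pi_\cU(\zeta_k),\qquad \zeta_k=u_k^*-\alpha F(u_k)-(\tau-1)\alpha F(y_k),\\[3pt]
w_k=F(\bu_k)+(\zeta_k-\bu_k^*)/(\tau\alpha),\\[3pt]
u_{k+1}\in\Pi_\cX(u_k^*-\eta w_k).
\end{array}\right.
\end{equation}
By construction, $w_k\in F(\bu_k)+\cN_\cU(\bu_k)$. For $\tau=1$ the point $y_k$ plays no role, and an iteration costs two evaluations of $F$. For $\tau=2$, the point $y_k\in\cX$ is a predictor of $\bu_k$, and we require
\begin{equation}\label{pred}
\|F(y_k)-F(\bu_k)\|_*\le\frac{s\mu_0}{4}\|u_k-\bu_k\|.
\end{equation}
The implicit trapezoidal step, in which $y_k=\bu_k$, satisfies \eqref{pred} even when $\mu_0=0$. Proposition \ref{prPred} gives an explicit predictor.

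The mirror EP method, with $u_{-1}=u_0$, costs one evaluation per iteration:
\begin{equation}\label{EP}
u_{k+1}\in\Pi_\cU(u_k^*-\xi_k),\qquad \xi_k=\alpha_kF(u_k)+\gamma_k\big(F(u_k)-F(u_{k-1})\big).
\end{equation}

\subsection{Related frameworks}
If $\tau=1$, $\cX=\cU$ and $\bu_k^*=\zeta_k$, then $w_k=F(\bu_k)$ and \eqref{EG} is the mirror EG method of \cite{ZD} with one subgradient sequence. If $\tau=1$ and $\omega=\frac12\|\cdot\|_2^2$, it is a relaxed form of Tseng's method \cite{Tseng}, as used in \cite{PLP}. The idea of reaching the full weak Minty range through an inexact implicit step comes from \cite{AKW,PMC}, and \eqref{pred} is a relative error test in the spirit of \cite{SS}. Those papers use proximal steps; we use a trapezoidal step because it fits \eqref{four}.

Scheme \eqref{EP} is that of \cite{MT,KLL,ZD}, and only our parameters are new. Following \cite{ZD}, we call the instance $u_{k+1}^*=u_k^*-\xi_k$ the \emph{Bregman EP method}. It is available whenever $\dom\omega=\cU$, and it is the only instance when $\cU=\RR^d$.

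\section{Convergence analysis}
Throughout this section, $\kappa=\mu/\lambda$ and $D_k=D(\hu,u_k)$.

\subsection{Convergence analysis for mirror EG method}
We start with an estimate for one iteration.

\begin{lemma}\label{lemEG}
Let Assumption \ref{A1} hold, and let $r>0$ satisfy $(\eta+r)(\lambda+\frac32s)\le\tau$. Then, for all $\hu,z\in\cX$, the iterates of \eqref{EG} satisfy
\begin{equation}\label{key}
D_k-D_{k+1}\ge\eta\Big(\ip{w_k}{z-\hu}-\frac1rD(z,\bu_k)+\frac{s}{2\tau}D(z,u_k)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_k$, $v=\bu_k$, $x=u_{k+1}$ and $w=w_k$. Since $1/\alpha=\lambda+s$,
\begin{equation}\label{split}
\tau w=T(u)-T(v)+s(u^*-v^*)+e,\qquad e:=(\tau-1)\big(F(v)-F(y_k)\big).
\end{equation}
The sum $\|x-u\|+\|x-v\|+\|z-u\|+\|z-v\|$ is at least $2\|u-v\|$ and at least $2\|z-x\|$. So the sum of the squares of its four terms is at least $\|u-v\|\|z-x\|$. Together with \eqref{pred}, this gives
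\begin{equation}\label{err}
\ip{e}{z-x}\le\frac s2\big(D(x,u)+D(x,v)+D(z,u)+D(z,v)\big).
\end{equation}
Take $\theta=r/(\eta+r)$ and bound the three parts of \eqref{split} by \eqref{four}, \eqref{id} and \eqref{err}:
\begin{align*}
\tau\ip{w}{z-x}&\le\Big(\frac{\lambda}{1-\theta}+\frac{3s}2\Big)D(x,u)+\Big(\frac\lambda\theta+\frac{3s}2\Big)D(z,v)-\frac s2D(z,u)-\frac s2D(x,v)\\
&\le\frac\tau\eta D(x,u)+\frac\tau rD(z,v)-\frac s2D(z,u).
\end{align*}
Multiply by $\eta/\tau$ and add $\eta\ip{w}{x-\hu}\le D_k-D_{k+1}-D(x,u)$, which is \eqref{step}.
\end{proof}

Our first main result places no regularity assumption on $\omega$ in parts (a) and (b).

\begin{theorem}\label{thEG}
Let Assumptions \ref{A1} and \ref{A2} hold with $\rho\lambda<\tau$, and put $\delta=1-\rho\lambda/\tau$. Run \eqref{EG} with
$$s=\frac{\delta\lambda}{6},\qquad\eta=\frac{\tau\delta}{4\lambda}.$$
\begin{enumerate}
\item[(a)] For every $k\ge0$,
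$$D(\hu,u_{k+1})\le\Big(1-\frac{\delta^2}{48}\cdot\frac{\kappa}{1+\kappa}\Big)D(\hu,u_k).$$
\item[(b)] The residuals $\mathrm{res}_k:=\inf_{z\in\cX}\{D(z,u_k)+D(z,\bu_k)\}$, which are at least $\frac{\mu_0}4\|u_k-\bu_k\|^2$, satisfy
$$\sum_{k\ge0}\mathrm{res}_k\le\frac{48}{\delta^2}D(\hu,u_0).$$
\item[(c)] If $\cX=\RR^d$ and $\omega$ is $L_0$-smooth, then
$$\sum_{k\ge0}\|w_k\|_*^2\le\frac{16\lambda^2L_0}{(\tau-\rho\lambda)^2}D(\hu,u_0).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=\tau(1-\delta/2)/\lambda$ and $\Delta_k=D_k-D_{k+1}$. Since
$(\eta+r)(\lambda+\frac32s)=\tau(1-\frac\delta4)(1+\frac\delta4)\le\tau$, Lemma \ref{lemEG} applies. Note that
$$r-\rho=\frac{\tau\delta}{2\lambda},\qquad\frac1r\le2\lambda,\qquad\frac{\eta s}{2\tau}=\frac{\delta^2}{48}.$$
Drop the last term of \eqref{key} and take the supremum over $z$. This shows that $E_r(\bu_k,w_k)$ is finite and, with \eqref{minty}, that
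\begin{equation}\label{use1}
\Delta_k\ge2\mu\eta D(\hu,\bu_k)+\eta\big(E_r(\bu_k,w_k)-E_\rho(\bu_k,w_k)\big).
\end{equation}
Both terms on the right are nonnegative. Taking $z=\hu$ in \eqref{key} instead gives
\begin{equation}\label{use2}
\Delta_k\ge\frac{\delta^2}{48}D_k-2\lambda\eta D(\hu,\bu_k).
\end{equation}
Adding $\kappa$ times \eqref{use2} to \eqref{use1} yields $(1+\kappa)\Delta_k\ge\kappa\delta^2D_k/48$, which is (a).

For (b), define $t>0$ by $\frac1t=\frac1r+\frac s{2\tau}$. Then
$$\frac\rho t=\frac{1-\delta}{1-\delta/2}+\frac{(1-\delta)\delta}{12}\le1-\frac\delta2+\frac\delta{12}\le1 .$$
Insert $D(z,u_k)\ge\mathrm{res}_k-D(z,\bu_k)$ in \eqref{key} and take the supremum over $z$. Since $t\ge\rho$,
$$\Delta_k\ge\eta\big(\ip{w_k}{\bu_k-\hu}+E_t(\bu_k,w_k)\big)+\frac{\delta^2}{48}\mathrm{res}_k\ge\frac{\delta^2}{48}\mathrm{res}_k .$$
Summing over $k$ proves (b).

For (c), inequality \eqref{use1} and Lemma \ref{lemE} give
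$$\Delta_k\ge\frac{\eta(r-\rho)}{2L_0}\|w_k\|_*^2=\frac{(\tau-\rho\lambda)^2}{16\lambda^2L_0}\|w_k\|_*^2,$$
and we sum again.
\end{proof}

Under the hypotheses on $\omega$ made in \eqref{old2}, the case $\tau=2$ needs only evaluations of $F$ and mirror steps. The proof is in the Appendix.

\begin{proposition}\label{prPred}
In Theorem \ref{thEG}, let $\tau=2$ and $\cX=\RR^d$, and let $\omega$ be $L_0$-smooth with $\mu_0>0$. Put $\chi=L_0/\mu_0$. A predictor $y_k$ satisfying \eqref{pred} can be computed by
$$m=1+\Big\lceil\frac{27}{\delta}\log\frac{96^2\chi^5}{\delta^2}\Big\rceil$$
iterations of the mirror EP method.
\end{proposition}

\begin{remark}
In the setting of \eqref{old2} we have $L_0=1$ and $w_k=F(\bu_k)$. Part (c) enlarges the range $\rho\lambda<\mu_0/4$ to $\rho\lambda<1$ at the same cost per iteration, and to $\rho\lambda<2$ with Proposition \ref{prPred}. Its constant is never larger, since $(1-\rho\lambda)^2\ge\mu_0-4\rho\lambda$. The two ranges are those known in the Euclidean case \cite{PLP,AKW,PMC}; the new point is that a general geometry does not reduce them.

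No method can extend (c) to $\rho\lambda=2$ under our assumptions. On $\RR$ with $\omega(u)=u^2/2$, the operator $F(u)=\max\{1,-u\}$ satisfies them with $\lambda=1$, $\rho=2$, $\mu=0$ and $\hu=0$, yet $F\ge1$ everywhere. (Assumption \ref{A2} does not presuppose that $\hu$ solves \eqref{VI}.)
\end{remark}

Theorem \ref{thEG} uses a short second step. When $\rho=0$, equal steps also give a linear rate.

\begin{proposition}\label{prEG}
Let Assumptions \ref{A1} and \ref{A2} hold with $\rho=0$ and $\mu>0$. For $\tau=1$ and any $0<\eta\le\alpha<1/\lambda$, the iterates of \eqref{EG} satisfy
$$D_{k+1}\le\Big(1-\frac{\eta s}{C}\Big)D_k,\qquad s=\frac1\alpha-\lambda,\qquad C=1+\max\Big\{\frac{2\lambda+s}{2\mu},\frac{2\lambda}{s}\Big\}.$$
\end{proposition}

\begin{proof}
We keep the notation of the proof of Lemma \ref{lemEG}; now $e=0$. By \eqref{split}, \eqref{lip} and \eqref{id}, we have $\ip{w}{v-x}\le\frac1\alpha D(x,u)-sD(v,u)$. With \eqref{step} and $\eta\le\alpha$, this gives
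\begin{equation}\label{mp}
D_k-D_{k+1}\ge\eta\big(\ip{w}{v-\hu}+sD(v,u)\big).
\end{equation}
Next apply \eqref{four} with $\theta=\frac12$, and \eqref{id}, to the segment from $v$ to $\hu$:
$$sD_k\le\ip{w}{v-\hu}+(2\lambda+s)\big(D(v,u)+D(\hu,v)\big).$$
Since $2\mu D(\hu,v)\le\ip{w}{v-\hu}$, the right-hand side is at most $C(\ip{w}{v-\hu}+sD(v,u))$. Now use \eqref{mp}.
\end{proof}

\begin{remark}
This answers the first question of \cite{ZD}. The endpoint $\alpha=1/\lambda$ must be excluded: for $F(u)=u$, $\omega(u)=u^2/2$ and $\alpha=1$, the iterates do not move.

The proof also covers the scheme of \cite{ZD} with two markings of $u_k$, one for each step, satisfying $u_{k,2}^*-u_{k,1}^*\in\cN_\cU(u_k)$. There $\dom\omega=\cU$, so any normal vector can be added to a subgradient. Hence \eqref{minty} with $\rho=0<\mu$ forces $\ip{n}{u-\hu}=0$ for all $n\in\cN_\cU(u)$. The two markings thus give the same $D_k$, and the second gives the larger $D(u_{k+1},u_k)$. So the instance of \eqref{step} used above holds for the first marking.
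\end{remark}

\subsection{Convergence analysis for mirror EP method}
The four-point inequality also applies to consecutive iterates of the single-call method. Part (a) below weakens the hypothesis of \eqref{old} and removes $\mu$ from the steps. Part (b) answers the second question of \cite{ZD}; for the Euclidean case, with a larger range, see \cite{Bohm}.

\begin{theorem}\label{thEP}
Let Assumptions \ref{A1} and \ref{A2} hold with $\rho\lambda\le\frac14$. Run the Bregman EP method with $\alpha_0=\frac1{3\lambda}$, and with $\alpha_k=\frac1{6\lambda}$ and $\gamma_k=\frac1{3\lambda}$ for $k\ge1$.
\begin{enumerate}
\item[(a)] For every $k\ge0$,
$$D(\hu,u_k)\le3\Big(1-\frac{\kappa}{4+3\kappa}\Big)^{\lfloor k/2\rfloor}D(\hu,u_0).$$
\item[(b)] If $\rho\lambda<\frac14$, $\cX=\RR^d$ and $\omega$ is $L_0$-smooth, then
$$\sum_{k\ge1}\|F(u_k)\|_*^2\le\frac{48\lambda^2L_0}{1-4\rho\lambda}D(\hu,u_0).$$
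\end{enumerate}
\end{theorem}

\begin{proof}
Put $g_k=F(u_k)/\lambda$ and $t_k=u_k^*-g_k$, and let $p_k=\frac12(3u_k^*-t_{k-1})$ for $k\ge1$. The method reads $u_1^*=u_0^*-\frac13g_0$ and $u_{k+1}^*=u_k^*-\frac12g_k+\frac13g_{k-1}$. Therefore $p_1=u_0^*$ and, for $k\ge1$,
\begin{equation}\label{rel}
t_{k-1}-t_k=g_k+2u_k^*-2p_k,\qquad t_k-t_{k-1}=4p_{k+1}-2p_k-2u_{k-1}^* .
\end{equation}
Define
$$\ell(x,p)=\ip{p}{x-\hu}-\omega(x)+\omega(\hu),\qquad h(p)=\sup_{x\in\cX}\ell(x,p)\ge0 .$$
For a marked point $u$ we have $\ell(x,u^*)=D(\hu,u)-D(x,u)$. Hence \eqref{rel} gives, for $x,z\in\cX$,
\begin{align*}
\ip{t_{k-1}-t_k}{z-\hu}&=\ip{g_k}{z-\hu}+2D_k-2D(z,u_k)-2\ell(z,p_k),\\
\ip{t_k-t_{k-1}}{x-\hu}&=4\ell(x,p_{k+1})-2\ell(x,p_k)-2D_{k-1}+2D(x,u_{k-1}).
\end{align*}
By \eqref{four} with $\theta=\frac12$, the sum of these two lines is at most $2D(x,u_{k-1})+2D(z,u_k)$. Bound $\ell(x,p_k)$ by $h(p_k)$ and take the supremum over $x$. With $\Phi_k:=2D_{k-1}+4h(p_k)$, we get
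\begin{equation}\label{pot}
\Phi_{k+1}\le\Phi_k-\big(\ip{g_k}{z-\hu}-4D(z,u_k)\big)-2\big(h(p_k)-\ell(z,p_k)\big).
\end{equation}
Since $\Phi_1=6D_0$, all $\Phi_k$ are finite by induction. Let $\Delta_k=\Phi_k-\Phi_{k+1}$ and $r=\frac1{4\lambda}$. Drop the last term of \eqref{pot}, optimize over $z$ and use \eqref{minty}:
\begin{equation}\label{ep1}
\Delta_k\ge2\kappa D_k+\frac1\lambda\big(E_r(u_k,F(u_k))-E_\rho(u_k,F(u_k))\big)\ge2\kappa D_k.
\end{equation}
Summing \eqref{ep1} and applying Lemma \ref{lemE} proves (b).

Taking $z=\hu$ in \eqref{pot} gives $2h(p_k)\le\Delta_k+4D_k$. For $\kappa>0$ and $k\ge2$, this and \eqref{ep1} yield
$$\Phi_{k+1}\le\Phi_k\le\frac{\Delta_{k-1}}\kappa+\Big(2+\frac4\kappa\Big)\Delta_k\le\Big(2+\frac4\kappa\Big)(\Phi_{k-1}-\Phi_{k+1}).$$
Thus $\Phi_{k+1}\le\frac{4+2\kappa}{4+3\kappa}\Phi_{k-1}$, which also holds for $\kappa=0$. As $\Phi_k$ is nonincreasing and $2D_k\le\Phi_{k+1}$, part (a) follows.
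\end{proof}

We now turn to the best rate when $\rho=0$ and $\mu>0$ is known. The following weighted summation is the one used in \cite{KLL,ZD}, arranged so that $\hu$ acts as one more iterate.

\begin{lemma}\label{lemEP}
Let Assumption \ref{A2} hold with $\rho=0$. Given $c_0=0$ and $c_1,\dots,c_N\ge0$, put $M_1=1$ and $M_{k+1}=M_k+2\mu c_k$. Run \eqref{EP} for $0\le k<N$ with $\alpha_k=c_{k+1}/M_{k+1}$ and $\gamma_k=c_k/M_{k+1}$. Set $u_{N+1}:=\hu$, $d_k:=D(u_k,u_{k-1})$ and $\Delta F_k:=F(u_k)-F(u_{k-1})$. Then
\begin{equation}\label{sum}
\sum_{k=1}^{N+1}M_kd_k\le D_0+\sum_{k=1}^Nc_k\ip{\Delta F_k}{u_k-u_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le k\le N$ we have $M_k\xi_{k-1}=c_kF(u_k)-c_k\Delta F_k+c_{k-1}\Delta F_{k-1}$. By \eqref{step} and \eqref{minty},
$$M_{k+1}D_k-M_kD_{k-1}+M_kd_k\le\ip{c_k\Delta F_k-c_{k-1}\Delta F_{k-1}}{u_k-\hu}.$$
Sum over $k$ and note that $D_N=d_{N+1}$.
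\end{proof}

The best weights come from the scalar problem
\begin{equation}\label{VN}
V_N(\kappa):=\max\Big\{\beta_1\cdots\beta_N:\ \beta\in(0,1)^N,\ \ (1-\beta_k)(1-\beta_{k+1})\ge\kappa^2\beta_k\ \ (1\le k\le N)\Big\},
\end{equation}
where $\beta_{N+1}:=0$. It is convex in the variables $-\log\beta_k$. For a feasible $\beta$ we write
\begin{equation}\label{Ra}
R_0=1,\qquad R_k=\beta_1\cdots\beta_k,\qquad a_k=\sqrt{R_{k-1}-R_k}\qquad(1\le k\le N+1).
\end{equation}
Then $R_{N+1}=0$, $a_{N+1}^2=R_N$, and the $k$th constraint reads $a_ka_{k+1}\ge\kappa R_k$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lemV}
For $\kappa>0$, the maximum in \eqref{VN} is attained and satisfies \eqref{qdef}. For a maximizer $\beta$, define $\nu_0=0$ and $\nu_k=1-\beta_k(1+\nu_{k-1})$ for $1\le k\le N$. Then $0\le\nu_k<1$, and $a_ka_{k+1}=\kappa R_k$ whenever $\nu_k>0$.
\end{lemma}

\begin{theorem}\label{thOpt}
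Let Assumptions \ref{A1} and \ref{A2} hold with $\rho=0$ and $\mu>0$, and let $N\ge1$.
\begin{enumerate}
\item[(a)] With the steps of Lemma \ref{lemEP} for $c_k=q_0^{1-k}/(\lambda(1+q_0))$, $1\le k<N$, and $c_N=0$, the mirror EP method satisfies $D(\hu,u_N)\le q_0^{N-1}D(\hu,u_0)$.
\item[(b)] Suppose that \eqref{lip} holds in the stronger form
\begin{equation}\label{geo}
\ip{F(v)-F(u)}{v-z}\le2\lambda\sqrt{D(v,u)D(z,v)},
\end{equation}
as it does when $F$ is $\lambda$-Lipschitz and $\mu_0=1$. With the steps
$$\alpha_k=\frac{\nu_{k+1}}{\mu(1-\nu_{k+1})},\qquad\gamma_k=\frac{\nu_k}{\mu(1+\nu_k)}\qquad(0\le k<N),$$
the mirror EP method satisfies
$$D(\hu,u_N)\le V_N(\kappa)\,D(\hu,u_0).$$
\end{enumerate}
In both cases $u_N$ is computed from $N$ evaluations of $F$.
\end{theorem}

\begin{proof}
(a) Since $1/q_0-q_0=2\kappa$, we have $M_k=q_0^{1-k}$ for $k\le N$, and $M_{N+1}=M_N$. Also $\lambda(c_k+c_{k-1})\le M_k$. By \eqref{lip}, the last sum in \eqref{sum} is at most $\sum_{k=1}^NM_kd_k$. Hence $q_0^{1-N}D_N\le D_0$.

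(b) Put $c_k=\nu_k/(\mu R_k)$ and $M_k=(1+\nu_{k-1})/R_{k-1}$. For $k\le N$, the recursion for $\nu_k$ gives the second expression $M_k=(1-\nu_k)/R_k$. It follows that
$$M_1=1,\qquad M_{k+1}-M_k=2\mu c_k,\qquad M_ka_k^2=\nu_{k-1}+\nu_k\qquad(1\le k\le N),$$
and that the stated steps are those of Lemma \ref{lemEP}. By Lemma \ref{lemV}, $\lambda c_k=\nu_k/(a_ka_{k+1})$. So \eqref{geo} and Young's inequality give
$$\sum_{k=1}^Nc_k\ip{\Delta F_k}{u_k-u_{k+1}}\le\sum_{k=1}^N\nu_k\Big(\frac{d_k}{a_k^2}+\frac{d_{k+1}}{a_{k+1}^2}\Big)=\sum_{k=1}^NM_kd_k+\frac{\nu_N}{R_N}d_{N+1}.$$
Since $M_{N+1}=(1+\nu_N)/R_N$, inequality \eqref{sum} reduces to $d_{N+1}\le R_ND_0$. This is the claim.
\end{proof}

\begin{remark}
Part (a) replaces the prefactor $2+1/\kappa$ in \eqref{old} by $1/q_0=1+O(\kappa)$. Regarding (b), the factor $q$ is not stated in \cite{KLL}, but for $\kappa\le1/\sqrt2$ it can be extracted from the general step conditions of their Theorem 2.3, with a prefactor of order $1/\kappa$. Our contribution here is the value $V_N(\kappa)$ and the proof, given next, that it is exact.
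\end{remark}

\subsection{A matching lower bound}
Let $\omega=\frac12\|\cdot\|_2^2$, $\cX=\cU$ and $u_0=0$. An algorithm knows $\cU$, $\lambda$ and $\mu$, and may use randomness and unlimited computation. It evaluates $F$ at $N$ adaptively chosen points of $\cU$ and returns a point $\tilde u$. The construction below is a chain with a dead zone, a device familiar from lower bounds in optimization \cite{CDHS}.

\begin{theorem}\label{thLow}
Let $0<\mu\le\lambda$, $N\ge1$ and $\sigma\in(0,1)$. There are a polytope $\cU\ni0$ and a finite family of $\lambda$-Lipschitz operators $F_J$ on $\cU$, with solutions $\hu_J$ of unit norm and
\begin{equation}\label{rsm}
\ip{F_J(u)}{u-\hu_J}\ge\mu\|u-\hu_J\|_2^2,\qquad\forall u\in\cU,
\end{equation}
such that the following holds. For every algorithm there is $J$ for which, with probability at least $1-\sigma$,
$$D(\hu_J,\tilde u)\ge(1-\sigma)V_N(\kappa)\,D(\hu_J,u_0).$$
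\end{theorem}

\begin{proof}
By scaling, let $\lambda=1$ and $\mu=\kappa\le1$.

\emph{Construction.} Multiplying a maximizer of \eqref{VN} by a number slightly below one makes all constraints strict. In the notation \eqref{Ra}, we thus obtain $\kappa'>\kappa$ and a feasible point with
$$R_N>(1-\sigma)V_N(\kappa),\qquad a_ka_{k+1}\ge\kappa'R_k\quad(0\le k\le N),$$
where $a_0:=\kappa'/a_1$. Choose $\epsilon\in(0,1)$ so small that
$$(1-\epsilon)^2\kappa'\ge(1+\epsilon)\kappa,\qquad(1-\epsilon)^2R_N\ge(1-\sigma)V_N(\kappa),$$
and an integer $n\ge(N+1)^2/(\epsilon\sigma)$. Let $\cU$ consist of the arrays $u_{ij}=a_ix_{ij}$, for $1\le i\le N+1$ and $1\le j\le n$, with $x_{ij}\ge0$ and $\sum_jx_{ij}\le1$ for each $i$.

For $J=(j_1,\dots,j_{N+1})\in\{1,\dots,n\}^{N+1}$, put $t_0=1$ and $t_i=x_{ij_i}$. Let $\hu_J$ be the point with $t_i=1$ for all $i$, so that $\|\hu_J\|_2^2=\sum_{i\ge1}a_i^2=1$. With $\varphi(t)=\max\{t-\epsilon,0\}$, define
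$$F_J(u)_{ij}=\begin{cases}-a_{i-1}\varphi(t_{i-1}),&j=j_i,\\ \kappa a_i\varphi(x_{ij}),&j\ne j_i.\end{cases}$$
The entry $(1,j_1)$ is constant. Every other entry is a $1$-Lipschitz function of one coordinate of $u$, and no coordinate is used twice. So $F_J$ is $1$-Lipschitz.

\emph{Restricted monotonicity.} Sums over $i$ run from $1$ to $N+1$. Let $W=\kappa\sum_ia_i^2\sum_{j\ne j_i}\varphi(x_{ij})x_{ij}$ and $p_i=\varphi(t_i)/(1-\epsilon)\in[0,1]$. Then $p_0=1$ and
$$(1-\epsilon)(1-p_i)\le1-t_i\le1-p_i.$$
Using $x_{ij}^2\le\varphi(x_{ij})x_{ij}+\epsilon x_{ij}$, $\sum_{j\ne j_i}x_{ij}\le1-t_i$ and $(1-t_i)^2\le1-t_i$, we get
$$\kappa\|u-\hu_J\|_2^2\le W+(1+\epsilon)\kappa\sum_ia_i^2(1-p_i).$$
On the other hand, $p_{i-1}(1-p_i)\ge p_{i-1}-p_i$, and summation by parts gives
\begin{align*}
\ip{F_J(u)}{u-\hu_J}-W&=\sum_ia_{i-1}a_i\varphi(t_{i-1})(1-t_i)\ge(1-\epsilon)^2\kappa'\sum_iR_{i-1}p_{i-1}(1-p_i)\\
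&\ge(1-\epsilon)^2\kappa'\sum_iR_{i-1}(p_{i-1}-p_i)=(1-\epsilon)^2\kappa'\sum_ia_i^2(1-p_i).
\end{align*}
This proves \eqref{rsm}. Letting $u\to\hu_J$ along segments in \eqref{rsm} shows that $\hu_J$ solves \eqref{VI}, and \eqref{rsm} excludes any other solution.

\emph{Information.} Projection onto $\cU$ does not increase the error, so we may assume $\tilde u\in\cU$. Fix the random seed of the algorithm and draw $J$ uniformly. For $1\le k\le N$, let $F^{[k]}$ agree with $F_J$ in rows $i\le k$ and have the entries $\kappa a_i\varphi(x_{ij})$, for all $j$, in rows $i>k$. Then $F^{[k]}$ depends only on $j_1,\dots,j_k$, and
\begin{equation}\label{agree}
F^{[k]}(u)=F_J(u)\quad\text{whenever } t_i\le\epsilon\text{ for all }i\ge k.
\end{equation}
Consider the simulated run in which the $k$th query $v_k$ is answered by $F^{[k]}(v_k)$, and call its output $v_{N+1}$. The point $v_k$ depends only on $j_1,\dots,j_{k-1}$. Each of its rows has at most $1/\epsilon$ entries with $x_{ij}>\epsilon$. So for $i\ge k$, the event $t_i(v_k)>\epsilon$ has probability at most $1/(n\epsilon)$.

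By a union bound over $1\le k\le i\le N+1$, none of these events occurs with probability at least $1-\sigma$. In that case \eqref{agree} shows, by induction on $k$, that the simulated run is the true run. Moreover $t_{N+1}(\tilde u)\le\epsilon$, so
$$\|\tilde u-\hu_J\|_2^2\ge(1-\epsilon)^2a_{N+1}^2\ge(1-\sigma)V_N(\kappa).$$
Averaging over the seed, we find a fixed $J$ for which this holds with probability at least $1-\sigma$.
\end{proof}

\begin{remark}
By Theorems \ref{thOpt}(b) and \ref{thLow}, for $\kappa\le1$ the number $V_N(\kappa)$ is the exact dimension-free minimax value of $D(\hu,\tilde u)/D(\hu,u_0)$ for Lipschitz and restricted monotone VIs. By \eqref{qdef}, the least number of evaluations that guarantees a reduction by the factor $\varepsilon\in(0,1)$ is $\lceil\log\varepsilon/\log q\rceil$ or one more.

The hard instances also satisfy Assumptions \ref{A1} and \ref{A2}. Since
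$$\kappa-\kappa^3/6\le\log(1/q_0)<\log(1/q)\le\kappa,$$
no method can improve the exponent in \eqref{old} by more than a factor $1+\kappa^2/5$. The complexity $O(\kappa^{-1}\log(1/\varepsilon))$ in Theorem \ref{thEG} (for fixed $\delta$) and in Theorem \ref{thEP} is therefore of optimal order.
\end{remark}

\section{Conclusion}
The four-point inequality lets mirror methods converge linearly for any convex mirror function, beyond the Minty condition and without knowledge of the modulus. For Lipschitz and restricted monotone operators with $\kappa\le1$, mirror extrapolation is exactly optimal for every budget of evaluations.

Three points remain open. First, for $1\le\rho\lambda<2$ we can bound the cost of the trapezoidal step only when $\omega$ is smooth and strongly convex, and we do not know whether the factor $\log(L_0/\mu_0)$ is necessary. Second, under \eqref{lip} alone, the best asymptotic factor for $\kappa\le1$ lies between $q$ and $q_0$, and we have not determined it. Third, our hard instances are constrained and non-monotone, so Theorem \ref{thLow} does not exclude faster rates for strongly monotone or unconstrained Euclidean problems.

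\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lemE}.}
For $t=0$, use $D(z,u)\le\frac{L_0}2\|z-u\|^2$ in the definition of $E_r$. Now let $0<t<r$. We may assume that $E_r(u,w)$ is finite. For every $b\ge0$,
$$\psi(b):=bE_b(u,w)=\omega^*(u^*+bw)-\omega^*(u^*)-b\ip{w}{u}.$$
The conjugate of an $L_0$-smooth convex function is $\frac1{L_0}$-strongly convex in the dual norm \cite[Theorem 5.26]{Beck}. Since $\psi(0)=0$, it follows that
$$\psi(t)\le\frac tr\psi(r)-\frac{t(r-t)}{2L_0}\|w\|_*^2 .$$
Dividing by $t$ gives the claim.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prPred}.}
Maximizing \eqref{lip} over $z$ with $\|z-v\|=\|v-u\|$ shows that $F$ is $\lambda L_0$-Lipschitz. Inequality \eqref{four} with $x=v$, $z=u$ and $\theta=\frac12$ gives
$$\ip{F(v)-F(u)}{v-u}\ge-\lambda\big(D(u,v)+D(v,u)\big).$$
Consider the operator
$$G(y)=F(y)+F(u_k)+(\lambda+s)\big(\nabla\omega(y)-u_k^*\big).$$
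By \eqref{id}, it satisfies \eqref{lip} with the constant $2\lambda+s$. By the previous inequality,
$$\ip{G(v)-G(u)}{v-u}\ge s\big(D(u,v)+D(v,u)\big).$$
So $G$ is continuous and strongly monotone, and its VI on $\cU$ has a unique solution $y^\star$. Moreover $\ip{G(y)}{y-y^\star}\ge sD(y^\star,y)$ on $\cU$. Thus Theorem \ref{thOpt}(a) applies to $G$ with
$$\kappa_G=\frac{s}{2(2\lambda+s)}\ge\frac\delta{26},$$
and its contraction factor is at most $(1+\delta/26)^{-1}\le e^{-\delta/27}$. Start that method at $u_k$ and let $y_k$ be its $m$th iterate. With $\epsilon=\delta/(96\chi^2)$ and $b=\|u_k-y^\star\|$, we obtain
$$\|y_k-y^\star\|^2\le\chi e^{-(m-1)\delta/27}b^2\le\epsilon^2b^2 .$$
We have $y^\star\in\Pi_\cU(u_k^*-\alpha F(u_k)-\alpha F(y^\star))$. Monotonicity of $\cN_\cU$ and strong convexity of $\omega$ then give
$$\mu_0\|\bu_k-y^\star\|\le\alpha\|F(y_k)-F(y^\star)\|_*\le L_0\epsilon b .$$
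Hence $\|u_k-\bu_k\|\ge(1-\chi\epsilon)b\ge b/2$, and
$$\|F(y_k)-F(\bu_k)\|_*\le\lambda L_0(1+\chi)\epsilon b\le2\lambda\mu_0\chi^2\epsilon b=\frac{s\mu_0}8b\le\frac{s\mu_0}4\|u_k-\bu_k\|.$$
This is \eqref{pred}.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lemV}.}
Put $y_k=-\log\beta_k$ and $\phi(y)=\log(1-e^{-y})$, a concave increasing function on $(0,\infty)$. Problem \eqref{VN} becomes the minimization of $\sum_{k=1}^Ny_k$ subject to
$$y_k+\phi(y_k)+\phi(y_{k+1})\ge2\log\kappa\qquad(1\le k\le N),$$
where $\phi(y_{N+1}):=0$. The constraints force $y_k\ge\log(1+\kappa^2)$, so the minimum is attained. They are strict when all $y_k$ are large, so Slater's condition holds. Hence there are multipliers $\nu_1,\dots,\nu_N\ge0$, vanishing on inactive constraints, such that
$$1=\nu_k\big(1+\phi'(y_k)\big)+\nu_{k-1}\phi'(y_k),\qquad\nu_0=0.$$
As $\phi'(y_k)=\beta_k/(1-\beta_k)$, this is the recursion in the lemma, and it implies $\nu_k<1$.

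Since $(1-q)^2=\kappa^2q$, the point $\beta_1=\dots=\beta_N=q$ is feasible, so $V_N(\kappa)\ge q^N$. The upper bound is trivial for $N=1$. For $N\ge2$, let $Y=\frac1{N-1}\sum_{k=1}^Ny_k$. Averaging the first $N-1$ constraints, and using concavity and monotonicity, gives $Y+2\phi(Y)\ge2\log\kappa$. The left-hand side is increasing in $Y$, with equality at $Y=\log(1/q)$. Therefore $V_N(\kappa)\le q^{N-1}$. Finally,
$\log(1/q)=2\,\mathrm{arsinh}(\kappa/2)>\mathrm{arsinh}\,\kappa=\log(1/q_0)$.\qed

\small
\begin{thebibliography}{99}
\bibitem{AKW} A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. \emph{ICML}, 2024. arXiv:2402.05071.
\bibitem{AYJ} Z. Alizadeh, E. Yazdandoost Hamedani, and A. Jalilzadeh. Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735, 2024.
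\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{Bohm} A. B\"ohm. Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CST} M. B. Cohen, A. Sidford, and K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. \emph{ITCS}, 2021.
\bibitem{DDJ} J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. \emph{AISTATS}, 2021.
\bibitem{DT} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68, 2022.
\bibitem{EPLP} B. Evens, P. Pas, P. Latafat, and P. Patrinos. Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity. arXiv preprint, 2023.
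\bibitem{JM} R. Jiang and A. Mokhtari. Generalized optimistic methods for convex-concave saddle point problems. arXiv:2202.09674, 2022.
\bibitem{JKM} A. Juditsky, J. Kwon, and \'E. Moulines. Unifying mirror descent and dual averaging. \emph{Math. Program.}, 199, 2023.
\bibitem{Kor} G. M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Mat. Metody}, 12, 1976.
\bibitem{KLL} G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. \emph{SIAM J. Optim.}, 32, 2022. arXiv:2011.02987.
\bibitem{MT} Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{Nem} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.
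\bibitem{Nes} Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Math. Program.}, 109, 2007.
\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.
\bibitem{PLP} T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. \emph{ICLR}, 2022.
\bibitem{PMC} T. Pethick, I. Mavrothalassitis, and V. Cevher. Efficient interpolation between extragradient and proximal methods for weak MVIs. \emph{ICLR}, 2025.
\bibitem{Pop} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28, 1980.
\bibitem{SA} H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
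\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
\bibitem{Tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38, 2000.
\bibitem{VB} A. Vyas and B. Bullins. Mirror-free proximal methods. arXiv:2603.20918, 2026.
\bibitem{ZD} H. Zhang and Y.-H. Dai. Mirror frameworks for relatively Lipschitz and monotone-like variational inequalities. arXiv:2108.12070, 2021.
\end{thebibliography}

\end{document}
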